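# Exact Bayesian Averaging over Decomposable Graphs without the Junction Tree Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian learning of decomposable (chordal) graphical models on $n$ variables. Kangas, Niinimäki and Koivisto (2015) compute exact edge posteriors in $O(n^3 3^n)$ time, using tables of order $3^n$. Their algorithm sums over rooted junction trees rather than graphs, which rules out the uniform prior. We remove this restriction. For every prior that factorizes over cliques and separators, we compute the posteriors of all edges, cliques and separators in $O(n^2 3^n)$ total time and $O(n2^n)$ memory. If cliques have at most $k$ nodes, the time is $O(n^{k+2}2^n)$ and the memory is $O(n^{k+1})$. We also give an exact posterior sampler, and we show that the minimal triangulations of any graph can be counted, or averaged over, in $O(1.7347^n)$ time.

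## 1 Introduction

Decomposable graphs are a standard model class for Bayesian learning of undirected structure, because their marginal likelihoods have a closed form [Dawid and Lauritzen, 1993]. The posterior of a feature, such as an edge, is a sum over all decomposable graphs, and there are $2^{n^2/4+O(n)}$ of them [Bender *et al.*, 1985]. The sum is usually approximated by Markov chain or sequential Monte Carlo methods [Giudici and Green, 1999, Green and Thomas, 2013, Olsson *et al.*, 2019].

Kangas *et al.* (2014) found an optimal decomposable graph by dynamic programming in $O(4^n)$ time and $O(3^n)$ memory. Kangas *et al.* (2015) turned their recursion into an averaging algorithm that computes edge posteriors in $O(n^3 3^n)$ time. However, the recursion counts each graph once for each of its rooted junction trees. The graph without edges has $n^{n-1}$ of these, and the complete graph has one. Other priors, including the uniform one, are reached only by importance sampling. This leaves open whether exact averaging under the usual priors is possible in time $2^{O(n)}$, and we know of no later solution.

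Bayesian networks once had a similar difficulty, caused by summing over node orders. Tian and He (2009) resolved it by inclusion-exclusion over the roots of a DAG. We carry their idea to decomposable graphs. Here a *root* is a node adjacent to all of a given complete set, and the alternating sum runs only over sets of mutually adjacent roots. The resulting algorithm allows any prior that factorizes over cliques and separators. It also improves the time bound of the biased algorithm by a factor of $n$, and its memory by an exponential factor.

The *unweighted* counting problem was studied by Wormald (1985) and Castellví *et al.* (2024), and solved in polynomial time by Hébert-Johnson *et al.* (2023). Those methods treat the nodes as interchangeable, which data-dependent scores do not permit. Our decomposition into blocks is the one used by Bouchitté and Todinca (2001) and Kangas *et al.* (2014). We extract coefficients in the manner of Karp (1982) and Björklund *et al.* (2007).

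Section 2 states the problem. Section 3 derives and solves the recursion, and Section 4 obtains all local posteriors from one run. Sections 5 and 6 treat sampling and minimal triangulations, and Section 7 concludes.

## 2 Bayesian Learning of Decomposable Models

Let $V=\{1,\dots,n\}$. An undirected graph is *decomposable* if it has no chordless cycle of length at least four. A set of pairwise adjacent nodes, possibly empty, is *complete*, and a maximal complete set is a *clique*.

A decomposable graph has at most $n$ cliques. They can be arranged in a *junction tree*, in which the cliques containing any given complete set form a subtree [Lauritzen, 1996]. The intersections of adjacent cliques are the *separators*. They may be empty and are counted with multiplicity. Below, products over $C$ and $S$ run over the cliques and separators of $G$.

For complete data $D$ and the usual hyper Dirichlet or hyper inverse Wishart parameter priors,

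$$P(D|G)=\prod_C score(C)\Big/\prod_S score(S). \tag{1}$$

We allow any structure prior of the form

$$P(G)\propto\prod_C\phi(C)\prod_S\psi(S),\qquad \phi,\psi\ge 0. \tag{2}$$

This includes the uniform prior and priors with a weight for each edge. Among priors with full support, these are exactly the weakly structurally Markov laws [Green and Thomas, 2018], which include the structurally Markov laws of Byrne and Dawid (2015).

Call an indicator $f(G)$ a *modular feature* if it also factorizes over cliques and separators. For example, an edge is absent if and only if no clique contains it. For such a feature, $P(f|D)$ is a ratio of two sums of the form

$$Z=\sum_G w(G),\qquad w(G)\equiv\prod_C\alpha(C)\prod_S\beta(S), \tag{3}$$

taken over the decomposable graphs on $V$. We use the same weight $w$ for graphs on subsets of $V$.

We assume that the nonnegative functions $\alpha$ and $\beta$ are given as tables and that the posterior is well defined. Time counts arithmetic operations, and memory counts stored numbers.

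## 3 Computing Posteriors of Features

### 3.1 A recursion that exploits roots

Write $N(U)$ for the set of nodes outside $U$ that have a neighbor in $U$. A component $U$ of $G-S$ is *full* if $N(U)=S$. Let $c_G(S)$ be the number of full components. For a complete set $S$, a *root over $S$* is a node outside $S$ that is adjacent to all of $S$.

The following lemma collects known facts in the form we need. In particular, Eq. (4) is the Möbius relation between complete sets, cliques and separators used by Byrne and Dawid (2015).

**Lemma 1** *Let $S$ be complete in a decomposable graph $G$. The roots over $S$ induce a graph with $c_G(S)$ components. If $c_G(S)=0$ then $S$ is a clique, and otherwise $S$ occurs $c_G(S)-1$ times as a separator. Moreover, with $K$ ranging over complete sets,*

$$c_G(S)=\sum_{K\supsetneq S}(-1)^{|K-S|+1}, \tag{4}$$

$$c_G(S)=\sum_{K\supsetneq S}\bigl(1-c_G(K)\bigr). \tag{5}$$

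*Proof:* A node outside an induced path that is adjacent to both ends is adjacent to the whole path, since otherwise there is a chordless cycle.

Every root lies in a full component. Conversely, let $U$ be full, and let $v\in U$ have the most neighbors in $S$. Suppose that $v$ is not adjacent to some $s\in S$, and take a shortest path from $v$ to $s$ within $U\cup\{s\}$. Every neighbor of $v$ in $S$ is adjacent to both ends, and hence to the node preceding $s$. That node has more neighbors in $S$ than $v$, a contradiction. So $U$ contains a root. By the same observation, a shortest path in $U$ between two roots consists of roots. This proves the first claim. In particular, $S$ is a clique exactly when $c_G(S)=0$.

The cliques containing $S$ form a subtree $J$, whose edges are those with separator containing $S$. Suppose that $S$ is not a clique. Delete from $J$ the $\nu$ edges with separator equal to $S$. For each of the $\nu+1$ remaining parts, take the union of its cliques minus $S$. This is a nonempty set of roots, and it is connected because adjacent cliques in a part share a node outside $S$.

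Each root $v$ lies in exactly one of these sets, since the cliques containing $S\cup\{v\}$ form a subtree with no deleted edge. Adjacent roots lie in a common clique with $S$, and hence in the same set. Thus $\nu+1=c_G(S)$.

It follows that $1-c_G(K)$ is the number of times $K$ occurs as a clique minus the number of times it occurs as a separator. Since $J$ has one more vertex than it has edges, $\sum_{K\supseteq S}(1-c_G(K))=1$, which is Eq. (5). Applying this identity to each complete $K\supseteq S$ gives

$$\sum_{K\supseteq S}(-1)^{|K-S|}=\sum_{K'\supseteq S}\bigl(1-c_G(K')\bigr)\sum_{S\subseteq K\subseteq K'}(-1)^{|K-S|}=1-c_G(S),$$

which is Eq. (4). □

Define $\lambda_S(0)\equiv\alpha(S)$ and $\lambda_S(c)\equiv\beta(S)^{c-1}$ for $c\ge1$, with $0^0=1$. By Lemma 1,

$$w(G)=\prod_{R\text{ complete in }G}\lambda_R\bigl(c_G(R)\bigr). \tag{6}$$

For a nonempty $U\subseteq V-S$, an *$S$-block on $U$* is a decomposable graph on $S\cup U$ in which $S$ is complete, $U$ is connected, and $N(U)=S$. Let $B_S(U)$ be the total weight of these graphs.

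**Lemma 2** *Let $U\subseteq V-K$. The decomposable graphs $G$ on $K\cup U$ in which $K$ is complete correspond bijectively to the collections $\{H_1,\dots,H_m\}$ in which $H_i$ is an $S_i$-block on $U_i$, $S_i\subseteq K$, and the $U_i$ partition $U$. Under this correspondence $c_G(K)=|\{i:S_i=K\}|$ and*

$$w(G)=\lambda_K\bigl(c_G(K)\bigr)\prod_{i:S_i\ne K}\beta(S_i)\prod_{i}w(H_i). \tag{7}$$

*Proof:* Given $G$, let the $U_i$ be the components of $G-K$, and put $S_i=N(U_i)$ and $H_i=G[S_i\cup U_i]$. Conversely, glue any such collection onto the complete graph on $K$. A cycle that meets $U_i$ and leaves $S_i\cup U_i$ has two nonconsecutive nodes in $S_i$, and so has a chord. Hence the glued graph is decomposable. The two constructions are inverse to each other.

We now compare the factors in Eq. (6).

- If a complete set $R$ meets $U_i$, then $R$ and all roots over it lie in $H_i$. Hence $c_G(R)=c_{H_i}(R)$.
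- The other complete sets of $H_i$ are the subsets $R$ of $S_i$. They have $c_{H_i}(R)=1$ and contribute $1$ to $w(H_i)$.
- If $R\subsetneq K$, the components of $G-R$ are the $U_i$ with $S_i\subseteq R$ and one full component containing $K-R$. Hence $c_G(R)=1+|\{i:S_i=R\}|$.

Together with the factor for $R=K$, this gives Eq. (7). □

Write $x^U=\prod_{i\in U}x_i$, and let $[x^U]h$ be the coefficient of $x^U$ in a formal power series $h$ in $x_1,\dots,x_n$. Given series $p_S$ without constant terms, one for each $S\subseteq V$, define

$$q_S\equiv\sum_{R\subseteq S}\beta(R)p_R,\qquad g_S\equiv e^{q_S},\qquad y_S\equiv e^{q_S-\beta(S)p_S},\qquad z_S\equiv y_S\sum_{c\ge0}\lambda_S(c)\frac{p_S^{\,c}}{c!}. \tag{8}$$

**Proposition 1** *The equations*

$$g_S\,p_S=\sum_{\emptyset\ne T\subseteq V-S}(-1)^{|T|+1}x^T z_{S\cup T}\qquad(S\subseteq V) \tag{9}$$

*have a unique solution without constant terms. For this solution, $[x^U]p_S=B_S(U)$ for every nonempty $U\subseteq V-S$. For every $U\subseteq V-S$ and $c\ge0$,*

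$$[x^U]\ \lambda_S(c)\,y_S\,p_S^{\,c}/c! \tag{10}$$

*is the total weight of the decomposable graphs $G$ on $S\cup U$ in which $S$ is complete and $c_G(S)=c$. In particular, $Z=[x^V]z_\emptyset$.*

*Proof:* The series $g_S$ has constant term $1$, and every $T$ is nonempty. So Eq. (9) expresses the terms of degree $d$ in $p_S$ through terms of lower degree in the series $p_R$. This gives existence and uniqueness.

Put $\bar p_S=\sum_{\emptyset\ne U\subseteq V-S}B_S(U)x^U$, and define $\bar g_S,\bar y_S,\bar z_S$ by Eq. (8). Taking the coefficient of $x^U$ in $\bar y_S\bar p_S^{\,c}/c!$ sums over the unordered collections of blocks that partition $U$. Exactly $c$ of the blocks are attached to $S$. Each of the others is attached to some $R\subsetneq S$ and carries a factor $\beta(R)$. By Lemma 2, the claim about (10) holds for the barred series.

We have $\sum_c c\,\lambda_S(c)p^c/c!=p\,e^{\beta(S)p}$. Hence, summing over the decomposable graphs on $S\cup U$ in which $S$ is complete,

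$$
\begin{aligned}
[x^U]\,\bar g_S\bar p_S&=\sum_G c_G(S)\,w(G)\\
&=\sum_{\emptyset\ne T\subseteq U}(-1)^{|T|+1}\sum_{G:\ S\cup T\text{ complete}}w(G)\qquad\text{(by Eq. (4))}\\
&=\sum_{\emptyset\ne T\subseteq U}(-1)^{|T|+1}[x^{U-T}]\,\bar z_{S\cup T}.
\end{aligned}
$$

So the barred series satisfy the equation for $S$ at every coefficient $x^U$ with $U\subseteq V-S$. That equation determines $[x^U]p_S$ from coefficients $[x^{U'}]p_R$ with $U'\subsetneq U$ and $U'\cap R=\emptyset$. By induction on $|U|$, we get $[x^U]p_S=[x^U]\bar p_S$ whenever $U\cap S=\emptyset$. Expression (10) involves only such coefficients. □

As a check, take $\alpha=\beta=1$ and $|S|=s$. For $|U|=1,2,3$ the recursion gives $B_S(U)=1$, $\ 2^{s+1}-1$ and $3\cdot4^s+12\cdot3^s-12\cdot2^s+1$. For $n=1,\dots,5$ it gives $Z=1,2,8,61,822$, the known numbers of decomposable graphs.

### 3.2 Solving the recursion

We avoid storing the multivariate series by a second inclusion-exclusion. For $W\subseteq V$, let $h^W(t)$ be the result of substituting $x_i=t$ for $i\in W$, and $x_i=0$ otherwise, in $h$. For disjoint $S$ and $U$,

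$$[x^U]h=\sum_{S\subseteq W\subseteq S\cup U}(-1)^{|S\cup U|-|W|}\,[t^{|U|}]h^W. \tag{11}$$

Indeed, a monomial survives the alternating sum only if it contains every variable of $U$. The only such monomial of degree $|U|$ is $x^U$, and it is counted once.

Fix $W$ and omit the superscript. After the substitution, the equations for $S\subseteq W$ involve only subsets of $W$. Define the partial sums

$$m_{S,j}\equiv\sum_{\emptyset\ne T\subseteq(W-S)\cap\{1,\dots,j\}}(-1)^{|T|+1}t^{|T|}z_{S\cup T}.$$

Then $m_{S,0}=0$ and $g_Sp_S=m_{S,n}$. Separating the sets $T$ that contain $j$ gives

$$m_{S,j}=\begin{cases}m_{S,j-1}+t\,\bigl(z_{S\cup\{j\}}-m_{S\cup\{j\},j-1}\bigr)&\text{if }j\in W-S,\\ m_{S,j-1}&\text{otherwise.}\end{cases} \tag{12}$$

Figure 1 solves the system one degree at a time.

---

**Algorithm** Solve$(W)$

1. For all $S\subseteq W$, set the constant terms of $p_S,q_S,m_{S,j}$ to $0$, those of $g_S,y_S$ to $1$, and that of $z_S$ to $\alpha(S)$.
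2. For $d=1,\dots,n$, compute the coefficient of $t^d$ in the following series, finishing each step for all $S\subseteq W$ before starting the next.

   (a) $m_{S,1},\dots,m_{S,n}$, by Eq. (12).

   (b) $p_S$, from $g_Sp_S=m_{S,n}$.

   (c) $q_S$, by the fast Möbius transform [Kennes and Smets, 1990].

   (d) $g_S$ and $y_S$, using $(e^h)'=h'e^h$.

   (e) $z_S$, which is $\alpha(S)y_S+(g_S-y_S)/\beta(S)$ if $\beta(S)\ne0$, and $y_S(\alpha(S)+p_S)$ otherwise.

Figure 1: Solving Eq. (9) for a fixed set $W$.

---

Steps (a) and (b) use the coefficients of $z$ and $g$ only below degree $d$, so the order of computation is valid. Each step costs $O(n)$ operations per set $S$. We keep $O(n)$ coefficients of each of $p,q,g,y,z$, and only the two latest coefficients of each $m_{S,j}$.

Thus Solve$(W)$ takes $O(n^22^{|W|})$ time and $O(n2^{|W|})$ memory. We run it for each $W$ in turn, reusing the memory, and accumulate $Z$ by Eq. (11). Since $\sum_W2^{|W|}=3^n$, we have proved the following.

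**Theorem 1** *For any prior of the form (2) and any modular feature $f$, the posterior $P(f|D)$ can be computed in $O(n^23^n)$ time and $O(n2^n)$ memory.*

## 4 Computing Posteriors for All Edges, Cliques and Separators

The run that computes the normalizing constant already contains every local posterior. Take $f\equiv1$.

**Proposition 2** *For every $K\subseteq V$,*

$$
\begin{aligned}
Z\cdot P(K\text{ is complete}\mid D)&=[x^{V-K}]\,z_K,\\
Z\cdot P(K\text{ is a clique}\mid D)&=[x^{V-K}]\,\alpha(K)y_K,\\
Z\cdot P(K\text{ is a separator}\mid D)&=[x^{V-K}]\,\bigl(z_K-\alpha(K)y_K-y_Kp_K\bigr).
\end{aligned}
$$

*Proof:* By Lemma 1, a complete set $K$ is a clique when $c_G(K)=0$ and a separator when $c_G(K)\ge2$. Sum (10) over the appropriate values of $c$. □

An edge is a complete set of size two. To extract these coefficients, we use Eq. (11) with $S=K$ and $U=V-K$. After Solve$(W)$, we update three running sums for each $K\subseteq W$, at a cost of $O(n)$ per set.

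Now suppose that $\alpha$ vanishes outside a given family $\mathcal K$ that is closed under taking subsets. Then $p_S=z_S=0$ for all $S\notin\mathcal K$. To see this, assume that these series $p_S$ vanish below degree $d$. The corresponding $z_S$ then vanish below degree $d$ as well, because $\lambda_S(0)=0$. Every superset of a set outside $\mathcal K$ is outside $\mathcal K$, so Eq. (9) shows that these $p_S$ also vanish in degree $d$.

Consequently $m_{S,j}=0$ for $S\notin\mathcal K$. The Möbius transform in Step 2(c) refers only to subsets, so the whole algorithm can be restricted to $\mathcal K$. The members of $\mathcal K$ inside $W$ are listed by growing them from the empty set. Each $S\in\mathcal K$ is visited for $2^{n-|S|}$ sets $W$. This gives our main result.

**Theorem 2** *For any prior of the form (2), the posterior probabilities of all edges, cliques and separators can be computed in $O(n^23^n)$ total time and $O(n2^n)$ memory. If the cliques are restricted to a family $\mathcal K$ closed under subsets, the time is $O(n^2\sum_{S\in\mathcal K}2^{n-|S|})$ and the memory is $O(n|\mathcal K|)$. For cliques of at most $k$ nodes, these bounds are $O(n^{k+2}2^n)$ and $O(n^{k+1})$.*

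We can also keep track of edges. Let $F$ be a set of node pairs, and let $e(A)$ be the number of pairs of $F$ inside $A$. Make the replacement

$$\alpha(C)\to\alpha(C)\,u^{e(C)},\qquad \beta(S)\to\beta(S)\,u^{-e(S)}. \tag{13}$$

The cliques containing a given edge form a tree, so this multiplies $w(G)$ by $u^{|E(G)\cap F|}$. Interpolation at $u=1,\dots,|F|+1$ then splits each sum according to $|E(G)\cap F|$. In particular, for an extra factor $O(n^2)$ in time, the prior may be multiplied by any nonnegative function of the number of edges. This covers the size-based prior of Armstrong *et al.* (2009).

## 5 Sampling from the Posterior

Features that are not modular can be estimated from independent samples. Correcting a junction tree sampler by rejection would require acceptance probabilities as small as $n^{1-n}$. We instead cut the graph at one balanced clique, which overcounts by a factor of at most $n$.

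Call a clique $K$ of $G$ *central* if every component $U$ of $G-K$ satisfies

$$2|U|+|N(U)|\le n. \tag{14}$$

The number $\kappa(G)$ of central cliques is at most $n$. It is also at least one. To see this, note that an edge of a junction tree with separator $S$ splits $V-S$ into two sides with no edge of $G$ between them. Direct the tree edge toward the larger side, breaking ties arbitrarily, and let $K$ be a sink of the directed tree. Each component $U$ of $G-K$ lies in the far side $A$ of some tree edge at $K$. For the separator $S$ of that edge, $N(U)\subseteq S$ and $2|A|+|S|\le n$. So $K$ is central.

In preprocessing, we store the output of every Solve$(W)$ and obtain all $B_S(U)$ from Eq. (11), using one Möbius inversion for each $S$ and each degree. For $U\subseteq V-K$ we then compute

$$h_K(U)\equiv\sum_{\substack{S\subsetneq K\\ 2|U|+|S|\le n}}\beta(S)B_S(U)\quad(U\neq\emptyset),\qquad E_K(U)\equiv[x^U]\exp\sum_{\emptyset\ne U'\subseteq V-K}h_K(U')x^{U'}.$$

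The first table needs one Möbius transform for each $U$. For the second, fix $K$. We evaluate the exponent at all $W\subseteq V-K$ by Möbius transforms, exponentiate the univariate series, and invert by Eq. (11). This takes $O(n^22^{n-|K|})$ time, so the whole preprocessing takes $O(n^23^n)$.

By Lemma 2, $\alpha(K)E_K(V-K)$ is the total weight of the graphs in which $K$ is a central clique. One trial proceeds as follows.

1. Draw $K$ with probability proportional to $\alpha(K)E_K(V-K)$, and set $R=V-K$.
2. While $R\ne\emptyset$, draw a set $U\subseteq R$ containing the least node of $R$, with probability proportional to $h_K(U)E_K(R-U)$. Remove $U$ from $R$.
3. For each such $U$, draw $S$ in proportion to its term in $h_K(U)$. Then draw an $S$-block on $U$ in proportion to its weight.
4. Glue the blocks onto $K$, and accept the resulting graph $G$ with probability $1/\kappa(G)$.

Steps 1–3 produce each pair of a graph $G$ and a central clique with probability proportional to $w(G)$. An accepted graph therefore has exactly the posterior distribution, and the expected number of trials is at most $n$.

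To draw a block, we decide the node pairs that meet $U$ one at a time, each from its conditional distribution. This requires the total weight of the blocks that contain a given set $F$ of edges and avoid another set $F_0$. Set $\alpha(C)=0$ whenever $C$ contains a pair of $F_0$, apply (13), and take the coefficient of $u^{|F|}$ in $B_S(U)$.

By Eq. (11), one evaluation of $B_S(U)$ with new weights costs $O(n^22^{|S|}3^{|U|})$. By Eq. (14), this is $O(n^22^n)$. A trial makes $O(n^2)$ decisions with $O(n^2)$ evaluations each, and this dominates its cost.

**Theorem 3** *For any prior of the form (2), after preprocessing in $O(n^23^n)$ time and $O(n3^n)$ memory, independent graphs can be drawn exactly from the posterior in $O(n^72^n)$ expected time each.*

## 6 Averaging over Minimal Triangulations

A *triangulation* of a graph $\Gamma$ on $V$ is a decomposable graph on $V$ that contains $\Gamma$. It is *minimal* if it contains no other triangulation of $\Gamma$. When Gaussian data come from a nondecomposable graph, the posterior over decomposable graphs concentrates on its minimal triangulations [Fitch *et al.*, 2014].

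Bouchitté and Todinca (2001) showed how to optimize over minimal triangulations. Their recursion reaches the same triangulation through many choices of cliques, so it does not count them. We correct it using Eq. (5), the form of the inclusion-exclusion identity in which only cliques and separators appear.

We may assume that $\Gamma$ is connected. Otherwise, with $r$ components, we multiply the results for the components together and by $\beta(\emptyset)^{r-1}$. In this section and the Appendix, $N(\cdot)$ refers to $\Gamma$.

A set $K$ is a *minimal separator* of $\Gamma$ if $c_\Gamma(K)\ge2$. It is a *potential maximal clique* if it is a clique of some minimal triangulation. Let $\Pi$ be the family of sets of either kind. We use two published results.

- If $K$ is a potential maximal clique, then $c_\Gamma(K)=0$. For every component $U$ of $\Gamma-K$, the set $N(U)$ is a minimal separator. Every nonadjacent pair in $K$ lies in one of these sets $N(U)$ [Bouchitté and Todinca, 2001].
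- The family $\Pi$ can be listed in time polynomial in $n$ and the number of minimal separators [Bouchitté and Todinca, 2002]. It can always be listed in $O(1.73461^n)$ time [Fomin and Villanger, 2010, 2012].

Call $U$ a *piece* if $U=V$ or $U$ is a full component of $\Gamma-S$ for a minimal separator $S$. Let $\mathcal H(U)$ be the set of minimal triangulations of the graph obtained from $\Gamma[U\cup N(U)]$ by making $N(U)$ complete. Let $M(U)$ be their total weight. We want $M(V)$.

**Proposition 3** *For every piece $U$, with $S=N(U)$,*

$$M(U)=\sum_{\substack{K\in\Pi\\ S\subsetneq K\subseteq S\cup U}}\bigl(1-c_\Gamma(K)\bigr)\,\lambda_K\bigl(c_\Gamma(K)\bigr)\prod_{U':\,N(U')\ne K}\beta\bigl(N(U')\bigr)\prod_{U'}M(U'), \tag{15}$$

*where $U'$ ranges over the components of $\Gamma[U-K]$. All of these components are pieces.*

We prove this in the Appendix.

Suppose that $K$ occurs in the sum for a piece $U\ne V$. Then $\Gamma-S$ has a second full component, which is also a component of $\Gamma-K$. This leaves at most $n$ choices for $S$. Each determines $U$ as the component of $\Gamma-S$ that contains $K-S$.

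Hence there are at most $(n+1)|\Pi|$ terms in all, and each can be generated from $K$ in polynomial time. We evaluate the pieces in order of increasing size.

**Theorem 4** *The total weight of the minimal triangulations of a graph on $n$ nodes, and in particular their number, can be computed in $O(1.7347^n)$ time. It can also be computed in time polynomial in $n$ and the number of minimal separators.*

## 7 Conclusion

Exact Bayesian averaging over decomposable graphs does not require a prior that favors graphs with many junction trees. Inclusion-exclusion over roots counts every graph once. It yields all edge, clique and separator posteriors in $O(n^23^n)$ time and $O(n2^n)$ memory, and it needs only polynomial memory when the clique size is bounded. The same correction gives an exact sampler and a counting algorithm for minimal triangulations.

We have not implemented the algorithms. The recursions subtract, so an implementation will need exact or high-precision arithmetic. We do not know whether the base $3$ can be lowered when the clique size is unrestricted.

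## Appendix: Proof of Proposition 3

*Components are pieces.* Let $K\in\Pi$, and let $U'$ be a component of $\Gamma-K$. We need $N(U')$ to be a minimal separator. For a potential maximal clique this is the cited result. For a minimal separator $K$, choose a full component of $\Gamma-K$ other than $U'$. It lies in a full component of $\Gamma-N(U')$ other than $U'$, as required.

*Splitting.* Let $G$ be a minimal triangulation of $\Gamma$, and let $K$ be complete in $G$. Let $U_1,\dots,U_m$ be the components of $\Gamma-K$, and put $S_i=N(U_i)$. By Lemma 2, gluing the graphs $G[S_i\cup U_i]$ onto $K$ gives a triangulation of $\Gamma$. It is contained in $G$, so it equals $G$.

Therefore $c_G(K)=c_\Gamma(K)$, and $K\in\Pi$ whenever this number differs from $1$. Also $G[S_i\cup U_i]\in\mathcal H(U_i)$, since otherwise we could replace it by a smaller graph.

*Gluing.* Conversely, let $K\in\Pi$, and glue arbitrary members of the sets $\mathcal H(U_i)$ onto $K$ to form $G$. We claim that the triangulation $G$ is minimal.

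Let $G'\subseteq G$ be a triangulation of $\Gamma$, and let $a,b\in K$ be nonadjacent in $\Gamma$. Then $a,b\in S_i$ for some $i$. Since $U_i$ is a piece, $\Gamma-S_i$ has a second full component $U^*$. No edge of $G$ joins $U_i$ to $U^*$. If $a$ and $b$ were nonadjacent in $G'$, shortest paths of $G'$ from $a$ to $b$ through $U_i$ and through $U^*$ would form a chordless cycle. So $K$ is complete in $G'$, and the minimality of each glued graph gives $G'=G$.

Thus, for $K\in\Pi$, the minimal triangulations in which $K$ is complete correspond bijectively to $\prod_i\mathcal H(U_i)$.

*The recursion.* Let $U$ be a piece and $S=N(U)$. Fix a member of $\mathcal H(U'')$ for each component $U''\ne U$ of $\Gamma-S$. If $U=V$, there is nothing to fix. The bijection identifies the graphs $H\in\mathcal H(U)$ with the minimal triangulations $G$ of $\Gamma$ that have $S$ complete and agree with the fixed parts.

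Let $S\subsetneq K\subseteq S\cup U$. The components of $\Gamma-K$ are the sets $U''$, none of which is full, and the components $U'$ of $\Gamma[U-K]$. If $K$ is complete in $H$, then $c_H(K)=c_G(K)=c_\Gamma(K)$. Since $H$ is an $S$-block, $c_H(S)=1$, and Eq. (5) becomes

$$1=\sum_{\substack{K\in\Pi,\ S\subsetneq K\subseteq S\cup U\\ K\text{ complete in }H}}\bigl(1-c_\Gamma(K)\bigr).$$

Multiply by $w(H)$, sum over $H\in\mathcal H(U)$, and exchange the sums. By the bijection for $K$, the graphs $H$ in which $K$ is complete correspond to $\prod_{U'}\mathcal H(U')$. Their weights are given by Eq. (7), which yields Eq. (15). □
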